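\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ngt}{neg}

\begin{document}
\title{Hardness of Maximum Coverage in Few Adaptive Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotone submodular function can be maximised up to a constant factor with $\mathcal{O}(\log n)$ rounds of parallel value queries, and almost that many rounds are necessary. The hard instances, however, are not coverage functions, which are the motivating example of the theory. For \textsc{Maximum Coverage}, the known lower bounds apply to a single round only, and even there the best approximation factor was only known to lie between about $n^{1/5}$ and $n^{1/4}$.

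We show that no constant number of rounds suffices. Every algorithm with $r\leq\frac12\log\log n$ rounds and quasi-polynomially many queries loses a factor of $\Omega(n^{3^{-r}/30})$, so a constant or polylogarithmic factor requires $\Omega(\log\log n)$ rounds. For one round, and thus for optimisation from samples, we close the gap: the optimal factor is $\widetilde{\Theta}(n^{1/4})$. Both bounds are unconditional and hold against randomised algorithms that receive exact answers. The proofs hide the optimum behind dense subgraphs of small weight, the structure that underlies asymmetric feature correlation in interactive classification.

\medskip\noindent\textbf{Keywords:} Maximum Coverage, Adaptive Complexity, Optimisation from Samples, Asymmetric Feature Correlation
\end{abstract}

\section{Introduction}

Many selection tasks in machine learning ask for $k$ out of $n$ sets with the largest possible union. Examples are the choice of seeds in a social network~\cite{kkt}, of rules that explain most of a dataset~\cite{anchors}, and of the certificates that a verifier accepts in an interactive classifier~\cite{merlin}. The greedy algorithm achieves a $1-1/e$ fraction of the optimum~\cite{nwf}, and doing better is $\mathsf{NP}$-hard~\cite{feige}.
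Often the sets are not given explicitly, and the value of a selection has to be found by an experiment or a simulation. Such evaluations are slow, but many can be run at once. The relevant cost is then the number of sequential \emph{rounds} of evaluations.

\subsection{Optimisation from Samples}

In the most restrictive setting, all evaluated sets are drawn in advance from a fixed distribution. Balkanski, Rubinstein and Singer~\cite{brs} introduced this model and showed that coverage functions cannot be optimised in it. Their lower bound on the approximation factor is $n^{1/5-\epsilon}$ for general coverage functions, and $2^{\Omega(\sqrt{\log n})}$ when the covered universe has polynomial size.

They also gave a distribution from which polynomially many samples yield an $\widetilde{\mathcal{O}}(n^{1/4})$-approximation for every monotone submodular function, and proved the exponent optimal for that larger class. This leaves open which exponent is correct for coverage.

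\subsection{Adaptive Complexity}

Balkanski and Singer~\cite{bs} extended the question to several rounds. For monotone submodular functions, $\mathcal{O}(\log n)$ rounds give a constant factor, and $\Omega(\log n/\log\log n)$ rounds are needed. The constant was later improved to $1-1/e-\epsilon$~\cite{speedup,en,fmz}. Further lower bounds are known close to $1-1/e$~\cite{llv} and for gross substitutes valuations~\cite{kqbs}. Assadi and Khanna~\cite{ak} bound the rounds needed for coverage in a distributed model, but their result limits communication and does not apply to polynomially many value queries.

To our knowledge, it has not been excluded that \emph{two} rounds of value queries give a constant factor for coverage. There is a reason why the existing constructions do not carry over. They use functions such as $\min\{|S|,t\}$, which are additive on small sets and saturate later. A coverage function that is additive on pairs consists of disjoint sets and never saturates. Moreover, a single round of pair queries reveals all pairwise overlaps.

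\subsection{Asymmetric Feature Correlation}

Our instances resemble those in W\"aldchen's analysis~\cite{deceptive} of Asymmetric Feature Correlation (AFC), a notion introduced in~\cite{merlin}. A family of certificates can be spread over many datapoints in one class and concentrated on few datapoints in the other, while each single certificate looks the same in both. The key idea of~\cite{deceptive} is that the concentrated side is a \emph{dense subgraph} of the graph between certificates and datapoints. To make use of the asymmetry, one first has to locate this subgraph.

In our instances, dense subgraphs hide information. A dense subgraph on datapoints of small total weight adds little to any union, yet it can dominate the values of small sets. By slightly reweighting it, we cancel the traces left by a valuable, spread-out family of certificates. The family only becomes visible to queries with many certificates from the dense subgraph, and locating these takes one round. We then hide this subgraph behind a denser one, and repeat.

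Several ingredients have earlier sources. Set systems with equal small intersections and different unions go back to Linial and Nisan~\cite{ln} and are the basis of the one-round bound in~\cite{brs}. Random layers and the masking of large queries come from~\cite{brs,bs}. What is new is a cancellation that can be nested (Theorem~\ref{thm:rounds}), a way for many decoys to share the same datapoints (Theorem~\ref{thm:one}), and the observation that exact answers are of no more use than very precise ones (Lemma~\ref{lem:transfer}).

\section{Graph Theoretic Formulation}

As in~\cite{deceptive}, we describe an instance by a graph between certificates and datapoints. We need only one class of datapoints, and we identify each datapoint with the set $T$ of its neighbours.

\begin{definition}[Coverage Function]
A coverage instance has certificates $[n]$ and a weight $w(T)\geq0$ for every datapoint $T\subseteq[n]$. Its coverage function is
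\[
 f(S):=\sum_{T\subseteq[n]}w(T)\,\one[S\cap T\neq\emptyset].
\]
\end{definition}

\begin{definition}[$r$-Round Maximum Coverage]
\leavevmode
\begin{description}
 \item[Given:] Integers $k\leq n$ and an oracle for a coverage function $f$ on $[n]$.
 \item[Task:] Make at most $q$ queries in $r$ rounds, where each query may depend only on answers from earlier rounds. Output a set $S$ with $|S|\leq k$ and $f(S)$ as large as possible.
\end{description}
An algorithm has \emph{factor} $\alpha$ if $\E f(S)\geq\frac1\alpha\max_{|S'|\leq k}f(S')$ on every instance.
\end{definition}

The algorithm may be randomised and computationally unbounded. Its queries may have any size and are answered with exact real numbers. Throughout, logarithms are to base 2, the number of queries is $q\leq2^{(\log n)^{\mathcal{O}(1)}}$, and $n$ is sufficiently large. We set
\[
 L:=\lceil\log(2nq)\rceil\qquad\text{and}\qquad\ell:=L^3.
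\]

It is convenient to work with the weight that a set \emph{misses}. By M\"obius inversion, every function $v:2^{[n]}\to\R$ has a unique representation
\[
 v(S)=\sum_{T\subseteq[n]}w(T)\,\one[S\cap T=\emptyset]
\]
with real weights. Let $\ngt(v):=\sum_T\max\{0,-w(T)\}$ be the total negative weight, which is subadditive and positively homogeneous in $v$. Since $v(\emptyset)-v(S)$ is the signed weight of the datapoints that meet $S$, we have
\begin{equation}\label{eq:range}
 -\ngt(v)\leq v(\emptyset)-v(S)\leq v(\emptyset)+\ngt(v).
\end{equation}

We call $v$ a \emph{miss function} if $\ngt(v)=0$. In that case $v(\emptyset)-v$ is a coverage function. Products of miss functions are miss functions, because $S$ misses $T\cup T'$ exactly if it misses both. The basic example is
\[
 e_\lambda(S):=\exp\Big(-\sum_{i\in S}\lambda_i\Big),\qquad\lambda\in\R_{\geq0}^n,
\]
which belongs to a random datapoint that contains each $i$ independently with probability $1-e^{-\lambda_i}$.

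\subsection{Deceptive Instances}

We want a random instance that gives away only one secret per round and whose optimum is still unknown after $r$ secrets. We allow small errors, both in the signs of the weights and in the answers.

\begin{definition}[Deceptive Instance]\label{def:deceptive}
Let $1/n\leq\gamma\leq1$. A random function $v:2^{[n]}\to\R$ is \emph{$(r,k,\gamma)$-deceptive} if there are random variables $Z_1,\dots,Z_r$ and set functions $g_1,\dots,g_r$, with $g_j$ determined by $Z_1,\dots,Z_j$, such that:
\begin{enumerate}
 \item[(a)] The value $v(\emptyset)\leq2$ is not random, and we always have $\ngt(v)\leq2^{-\ell}$ and $v(\emptyset)-v(G)\geq\frac12$ for some set $G$ of size $k$.
 \item[(b)] For all $j\in[r]$ and all $S$ with $|S|\leq\ell k/\gamma$,
 \[
  \Pr\big[\,|v(S)-g_j(S)|>2^{-\ell}\;\big|\;Z_1,\dots,Z_{j-1}\big]\leq2^{-\ell}.
 \]
 \item[(c)] For all $S$ with $|S|\leq k$, we have $\E[v(\emptyset)-v(S)\mid Z_1,\dots,Z_r]\leq\gamma$.
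\end{enumerate}
\end{definition}

\section{Inapproximability Bounds}

Our main result is a polynomial lower bound for every fixed number of rounds.

\begin{theorem}\label{thm:rounds}
Let $1\leq r\leq\frac12\log\log n$. Every algorithm for $r$-Round Maximum Coverage with quasi-polynomially many queries has factor $\Omega\big(n^{3^{-r}/30}\big)$. In particular, a polylogarithmic factor requires more than $\frac12\log\log n$ rounds.
\end{theorem}

We first show that it is enough to construct a deceptive instance. The difficulty is that exact answers would expose even the tiny errors allowed in Definition~\ref{def:deceptive}. We drown these errors in random weights on datapoints of small degree. The next lemma ensures that no combination of $q$ queries cancels this noise. It is a version of the partial identification argument of Wigderson and Yehudayoff~\cite{wy}.

\begin{lemma}\label{lem:isolate}
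Let $S_1,\dots,S_q$ be distinct non-empty subsets of $[n]$ and let $x\in\R^q$. Then there is a set $T$ with $|T|\leq L$ and
\[
 \Big|\sum_{t=1}^q x_t\,\one[S_t\cap T\neq\emptyset]\Big|\geq2^{-2L^2}\|x\|_\infty.
\]
\end{lemma}

\begin{proof}
Assume $x\neq0$, and add the set $S_0=\emptyset$ with coefficient $x_0=-\sum_{t\geq1}x_t$. We repeatedly shrink this family of at most $2^L$ sets. Let $M$ be the largest absolute coefficient in the current family, and let $S^\ast$ consist of the certificates that lie in more than half of its members. If some member $S_t\neq S^\ast$ has $|x_t|\geq2^{-L-1}M$, we pick a certificate on which $S_t$ and $S^\ast$ differ and keep only the members that agree with $S_t$ on it. This keeps $S_t$ and at most half of the family, so it happens at most $L$ times.

When no such member exists, the coefficient of size $M$ belongs to $S^\ast$, and the other coefficients sum to at most $M/2$ in absolute value. The sum over the final family thus has absolute value at least $2^{-L(L+1)-1}\|x\|_\infty$. This family consists of the $S_t$ with $I\subseteq S_t$ and $S_t\cap J=\emptyset$, for some $I,J$ with $|I|+|J|\leq L$. We expand
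\[
 \one[I\subseteq S,\;S\cap J=\emptyset]=\sum_{I'\subseteq I}(-1)^{|I'|}\,\one[S\cap(I'\cup J)=\emptyset].
\]
One of the at most $2^L$ sets $T=I'\cup J$ therefore satisfies $\big|\sum_{t\geq0}x_t\one[S_t\cap T=\emptyset]\big|\geq2^{-(L+1)^2}\|x\|_\infty$. Since $\sum_{t\geq0}x_t=0$, this sum is the negative of the one in the statement.
\end{proof}

\begin{lemma}\label{lem:transfer}
If an $(r,k,\gamma)$-deceptive instance exists, then every algorithm with $r$ rounds and $q$ queries has factor at least $1/(28\gamma)$.
\end{lemma}

\begin{proof}
\emph{Masking large queries.} Let $v^+$ arise from $v$ by setting the negative weights to zero. Then $v^+-v$ is a miss function with values in $[0,2^{-\ell}]$. The function
\[
 f(S):=v^+(\emptyset)-e^{-\gamma|S|/k}\,v^+(S)
\]
is a coverage function with $f\leq3$ and $f(G)\geq\frac12$. For $|S|\leq k$ we have $f(S)\leq v(\emptyset)-v(S)+2^{-\ell}+3\gamma$, so (c) gives
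\begin{equation}\label{eq:low}
 \E[f(S)\mid Z_1,\dots,Z_r]\leq5\gamma.
\end{equation}
Let $f_j(S):=v(\emptyset)-e^{-\gamma|S|/k}g_j(S)$ if $|S|\leq\ell k/\gamma$, and $f_j(S):=v(\emptyset)$ otherwise. This function is determined by $Z_1,\dots,Z_j$. We call $S$ \emph{bad in round $j$} if $|f(S)-f_j(S)|>\delta:=4\cdot2^{-\ell}$. Sets of size above $\ell k/\gamma$ are never bad. By (b), every fixed set is bad in round $j$ with probability at most $2^{-\ell}$, given $Z_1,\dots,Z_{j-1}$.

\emph{Adding noise.} We give each of the at most $2^{L^2}$ datapoints with $|T|\leq L$ the weight $2^{-2L^2}(\ell+N_T)$. The $N_T$ are standard Gaussians, independent of each other and of everything else. Let $\xi(S)$ be the total weight of these datapoints that meet $S$. With probability at least $\frac12$, all $|N_T|\leq\ell$. In this case we call $\xi$ \emph{valid}. A valid $\xi$ is a coverage function bounded by $1/n$.

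For distinct non-empty $S_1,\dots,S_q$, let $\Sigma$ be the covariance matrix of $\xi(S_1),\dots,\xi(S_q)$. By Lemma~\ref{lem:isolate},
\begin{equation}\label{eq:cov}
 x^\top\Sigma x\geq2^{-8L^2}\|x\|_\infty^2\geq2^{-9L^2}\|x\|_2^2\qquad\text{for all }x\in\R^q.
\end{equation}

\emph{Three runs.} Fix the coins of the algorithm. We may assume that, whatever the answers, it asks exactly $q$ distinct non-empty sets in $r$ rounds and outputs at most $k$ certificates. We answer a query $S$ in round $j$ by $f(S)+\xi(S)$ in the \emph{real} run, and by $f_j(S)+\xi(S)$ in the \emph{ideal} run. The \emph{hybrid} run uses the ideal answer for bad queries and the real answer for all others.

In the ideal run, the queries of round $j$ are determined by $\xi$ and $Z_1,\dots,Z_{j-1}$. Hence a bad query occurs with probability at most $q2^{-\ell}$. The output is determined by $\xi$ and $Z_1,\dots,Z_r$, so its expected $f$-value is at most $5\gamma$ by~\eqref{eq:low}.

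To compare the ideal and the hybrid run, fix $v$ and $Z_1,\dots,Z_r$. A sequence of answers determines the queries, their covariance matrix $\Sigma=RR^\top$ with lower triangular $R$, and the vector $\Delta$ of differences between the non-random parts of the answers in the two runs. By construction, $\|\Delta\|_\infty\leq\delta$. The first $t-1$ answers fix the first $t$ queries, and they condition the Gaussians on $t-1$ linear equations. Given these answers, the $t$-th answer is thus Gaussian with variance $R_{tt}^2$ in both runs, and the two means differ by $R_{tt}(R^{-1}\Delta)_t$.

By the chain rule and~\eqref{eq:cov}, the Kullback--Leibler divergence between the two transcripts is
\[
 \tfrac12\E\big[\Delta^\top\Sigma^{-1}\Delta\big]\leq2^{9L^2}q\delta^2.
\]
As $\ell=L^3$, Pinsker's inequality bounds their total variation distance by $2^{-\ell/2}$.

The real and the hybrid run coincide unless the latter makes a bad query. The expected $f$-value of the real output is therefore at most
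\[
 5\gamma+3\big(q2^{-\ell}+2\cdot2^{-\ell/2}\big)\leq6\gamma,
\]
and this remains true on average over the coins. On the other hand, for valid $\xi$ the oracle $f+\xi$ is a coverage function with optimum at least $\frac12$, and it exceeds $f\geq0$ by at most $1/n$. An algorithm with factor $\alpha$ thus satisfies $\frac1{4\alpha}\leq6\gamma+\frac1n\leq7\gamma$.
\end{proof}

The construction needs two more tools. The first is a combination of dense datapoints that acts on small queries like a datapoint without neighbours. Interpolation at the squares is borrowed from \v{S}palek's dual polynomial for OR~\cite{spalek}.

\begin{lemma}\label{lem:extrapolate}
There are $\kappa_1,\dots,\kappa_\ell\in[-2,2]$ with $\sum_a\kappa_aP(a^2)=P(0)$ for every polynomial $P$ of degree less than $\ell$. Moreover, for $0\leq x\leq\ell^{-2}$,
\[
 \Big|1-\sum_{a=1}^\ell\kappa_ae^{-a^2x}\Big|\leq\frac{2\ell}{\ell!}.
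\]
\end{lemma}

\begin{proof}
Take the Lagrange coefficients $\kappa_a=\prod_{i\in[\ell]\setminus\{a\}}\frac{i^2}{i^2-a^2}$. They satisfy
\[
 |\kappa_a|=\frac{2(\ell!)^2}{(\ell-a)!\,(\ell+a)!}\leq2.
\]
For the second claim, replace $e^{-y}$ by its Taylor polynomial of degree $\ell-1$, which has error at most $1/\ell!$ on $[0,1]$.
\end{proof}

The second tool is reminiscent of the AFC. Dense datapoints of total weight $\epsilon$ suffice to absorb the traces of sparse datapoints of weight one.

\begin{lemma}\label{lem:absorb}
Let $m\geq1$ and $0<\epsilon<1$. Let $\lambda,\mu\in\R^n_{\geq0}$ satisfy $\mu_i\leq\lambda_i/m$ for all $i$, and $\sum_{i:\lambda_i>0}\mu_i^2/\lambda_i\leq m^{-2}$. Then, for both signs,
\[
 \ngt\big(\epsilon e_\lambda\pm(e_{\lambda+\mu}-e_\lambda)\big)\leq9\cdot2^{-\epsilon m}.
\]
\end{lemma}

\begin{proof}
We ignore the coordinates with $\lambda_i=0$ and write $x_i=\mu_i/\lambda_i$. Let the $X_i$ be independent Poisson variables with means $\lambda_i$, and let $T=\{i:X_i>0\}$. Raising the means to $\lambda_i+\mu_i$ has the likelihood ratio $\Lambda=\prod_i(1+x_i)^{X_i}e^{-\mu_i}$. The function in question thus maps $S$ to
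\[
 \E\big[(\epsilon\pm(\Lambda-1))\,\one[S\cap T=\emptyset]\big],
\]
and its negative weight is at most $\E\max\{0,|\Lambda-1|-\epsilon\}$.

For $z=\pm m$ and $0\leq x\leq1/m$ we have $(1+x)^z\leq1+zx+m^2x^2$. For $z=m$ this follows from $e^y\leq1+y+y^2$ on $[0,1]$, and for $z=-m$ from Taylor's theorem. Therefore
\[
 \E\Lambda^z=\exp\Big(\sum_i\lambda_i\big((1+x_i)^z-1-zx_i\big)\Big)\leq e.
\]
By Markov's inequality and $1+\epsilon\geq2^\epsilon$, the negative weight is at most
\[
 \E\big[\Lambda\,\one[\Lambda>1+\epsilon]\big]+\Pr[\Lambda<1-\epsilon]\leq e(1+\epsilon)^{1-m}+e(1-\epsilon)^m\leq9\cdot2^{-\epsilon m}.\qedhere
\]
\end{proof}

We also use the Chernoff bound $\Pr[X\geq t]\leq2^{-t}$ for $t\geq6\,\E X$, which holds for hypergeometric $X$ just as for binomial $X$~\cite{hoeffding}.

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Let $b:=\lfloor n^{3^{-r}/30}\rfloor$. We construct an $(r,k,3/b)$-deceptive instance, so that the theorem follows from Lemma~\ref{lem:transfer}. Since $3^r\leq(\log n)^{0.8}$, we have $\log b=\Omega((\log n)^{0.2})$. Thus $b$ exceeds every power of $\log n$, and
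\begin{equation}\label{eq:b}
 (6\ell)^{r+4}\leq b,\qquad r\leq\log\ell.
\end{equation}

\emph{The layers.} For $0\leq j\leq r+1$ let $d_j:=b^{5(3^{r+1-j}-1)}$, so that
\[
 d_{r+1}=1\qquad\text{and}\qquad d_j=b^{10}d_{j+1}^3.
\]
We set $k:=d_0$ and note that $kd_0\leq n$. We draw a chain
\[
 [n]=C_0\supseteq C_1\supseteq\dots\supseteq C_{r+1}=:G,
\]
where $C_j$ is a uniformly random subset of $C_{j-1}$ of size $kd_j$. The secrets are $Z_j:=C_j$ for $j\in[r]$. For $j\in[r]$ and $a\in[\ell]$, let
\[
 e_{j,a}(S):=\exp\big(-a^2d_j|S\cap C_j|/k\big)\qquad\text{and}\qquad c_j:=\sum_{a=1}^\ell\kappa_ae_{j,a}.
\]
The miss functions $e_{j,a}$ describe the $j$-th dense subgraph. The valuable datapoints are described by $v_{r+1}(S):=\exp(-|S\cap G|/k)$. For $j=r,\dots,1$ we define
\begin{equation}\label{eq:rec}
 v_j:=v_{j+1}+\sum_{a=1}^\ell\Big[b^{-2}e_{j,a}-\kappa_a\big(v_{j+1}-v_{j+1}(\emptyset)\big)e_{j,a}\Big],
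\end{equation}
and we set $v:=v_1$. The values $v_j(\emptyset)=1+(r+1-j)\ell b^{-2}\leq1+1/b$ are not random.

We claim that each $v_j$ can be written as $\sum_t\beta_te_{\mu_t}$, where
\begin{equation}\label{eq:form}
 \sum_t|\beta_t|\leq(6\ell)^{r+1-j}
\end{equation}
and each vector $\mu_t$ is supported on $C_j$ with entries at most $2\ell^2d_j/k$. This is clear for $j=r+1$. One step of~\eqref{eq:rec} turns a bound $A\geq1$ on the coefficient sum into $A+\ell(b^{-2}+4A)\leq6\ell A$. The new vectors have entries at most $(\ell^2d_j+2\ell^2d_{j+1})/k\leq2\ell^2d_j/k$, which proves the claim.

\emph{Property (a).} Fix $j$ and $a$, and write $e_{j,a}=e_\lambda$ and $v_{j+1}=\sum_t\beta_te_{\mu_t}$. The bracket in~\eqref{eq:rec} equals
\begin{equation}\label{eq:bracket}
 b^{-2}e_\lambda-\sum_t\kappa_a\beta_t\,(e_{\lambda+\mu_t}-e_\lambda).
\end{equation}
On $C_{j+1}$ we have $\lambda_i\geq d_j/k$. Every $\mu=\mu_t$ thus satisfies $\mu_i/\lambda_i\leq2\ell^2d_{j+1}/d_j\leq b^{-4}$ on its support, and
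\[
 \sum_{i\in C_{j+1}}\frac{\mu_i^2}{\lambda_i}\leq kd_{j+1}\cdot\frac{4\ell^4d_{j+1}^2}{k^2}\cdot\frac{k}{d_j}=\frac{4\ell^4}{b^{10}}\leq b^{-8}.
\]
So Lemma~\ref{lem:absorb} applies with $m=b^4$ and $\epsilon=b^{-3}$.

By~\eqref{eq:b} and~\eqref{eq:form}, we have $\epsilon\sum_t|\kappa_a\beta_t|\leq b^{-2}$. Hence~\eqref{eq:bracket} is a non-negative multiple of $e_\lambda$ plus
\[
 \sum_t|\kappa_a\beta_t|\,\big(\epsilon e_\lambda\pm(e_{\lambda+\mu_t}-e_\lambda)\big),
\]
and its negative weight is at most $18(6\ell)^r2^{-b}$. The function $z:=v-v_{r+1}$ is a sum of $r\ell$ such brackets, so
\[
 \ngt(z)\leq b\,2^{-b}\leq2^{-\ell}\qquad\text{and}\qquad z(\emptyset)\leq1/b.
\]
Since $v_{r+1}$ is a miss function, we get $\ngt(v)\leq2^{-\ell}$. Applying~\eqref{eq:range} to $z$ gives $v(\emptyset)-v(G)\geq1-1/e-2^{-\ell}\geq\frac12$.

\emph{Property (b).} We can rewrite~\eqref{eq:rec} as
\[
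 v_j=v_{j+1}(\emptyset)+b^{-2}\sum_ae_{j,a}+(1-c_j)\big(v_{j+1}-v_{j+1}(\emptyset)\big).
\]
Unrolling the first $j$ steps yields
\[
 v=g_j+\big(v_{j+1}-v_{j+1}(\emptyset)\big)\prod_{i=1}^j(1-c_i)
\]
for a function $g_j$ that depends only on $C_1,\dots,C_j$.

Let $|S|\leq\ell kb$. Given $C_1,\dots,C_{j-1}$, the variable $|S\cap C_j|$ is hypergeometric with mean at most $\ell kb\,d_j/d_{j-1}=\ell k/(b^9d_j^2)$. The threshold $k/(\ell^2d_j)$ is at least six times this mean, and it is at least $\ell$. So $|S\cap C_j|$ stays below the threshold with probability at least $1-2^{-\ell}$. In that case, Lemma~\ref{lem:extrapolate} gives $|1-c_j(S)|\leq2\ell/\ell!$. We always have $|1-c_i|\leq6\ell$, and $|v_{j+1}-v_{j+1}(\emptyset)|\leq(6\ell)^{r-j}$ by~\eqref{eq:form}. Together with $r\leq\log\ell$, this shows
\[
 |v(S)-g_j(S)|\leq(6\ell)^r/\ell!\leq2^{-\ell}.
\]

\emph{Property (c).} Let $|S|\leq k$. Applying~\eqref{eq:range} to $z$ once more,
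\[
 v(\emptyset)-v(S)\leq\frac{|S\cap G|}{k}+\frac1b+2^{-\ell}.
\]
Given $C_1,\dots,C_r$, each certificate lies in $G$ with probability at most $1/d_r=b^{-10}$. The conditional expectation is thus at most $3/b$.
\end{proof}

For a single round we can afford a different instance, which gives the optimal exponent. As in~\cite{brs}, one valuable group of certificates is placed among decoy groups that are concentrated on few datapoints. If each decoy has its own datapoints, an algorithm can collect a little from all of them. We prevent this by letting all groups share one dense subgraph, much as the deceptive certificates in~\cite{deceptive} share their out-class datapoints.

\begin{theorem}\label{thm:one}
Every one-round algorithm for Maximum Coverage with quasi-polynomially many queries has factor $\Omega\big(n^{1/4}/\log^{18}(nq)\big)$.
\end{theorem}

\begin{proof}
Let $k:=\lfloor n^{1/4}\rfloor$ and $\gamma:=17\ell^6/k$. By Lemma~\ref{lem:transfer}, it suffices to construct a $(1,k,\gamma)$-deceptive instance. The secret $Z_1$ is a uniformly random family of $k$ disjoint groups of $k$ certificates each, and $G$ is a uniformly random one of these groups.

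Let $p_a:=a^2/(2\ell^2)$ for $a\in[\ell]$. For each group $P$ and all $a,h\in[\ell]$ we define the miss functions
\[
 u_{P,a}(S):=(1-p_a)^{|S\cap P|},\qquad
 \phi_{P,h}:=1-p_h+\frac{p_h}{\ell}\sum_{a=1}^\ell u_{P,a},\qquad
 y_h:=\prod_{P\neq G}\phi_{P,h}.
\]
In words, a datapoint of $\prod_P\phi_{P,h}$ activates each group with probability $p_h$ and attaches to each active group with an independently chosen density. With $H:=16\ell^5/k$, we set
\[
 v(S):=1-\frac{|S\cap G|}{k}+\sum_{h=1}^\ell y_h(S)\Big[H\phi_{G,h}(S)+\frac{\kappa_h}{k}\sum_{a=1}^\ell\kappa_a\frac{1-u_{G,a}(S)}{p_a}\Big].
\]

The term $1-|S\cap G|/k$ is the miss function of $k$ datapoints with one neighbour each. Each bracket is a linear combination of the constant function and the $u_{G,a}$. The constant has coefficient at least $H/2-8\ell^3/k\geq0$, and $u_{G,a}$ has coefficient at least $H/(2\ell^3)-8\ell^2/k=0$. The sum over $h$ is therefore a miss function, and its total weight is $\ell H$. This gives
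\[
 \frac{|S\cap G|}{k}\leq v(\emptyset)-v(S)\leq\frac{|S\cap G|}{k}+\frac{16\ell^6}{k}.
\]
Property (a) follows with $S=G$. Property (c) follows because $\E[\,|S\cap G|\mid Z_1]\leq1$ for $|S|\leq k$.

For property (b), let $|S|\leq\ell k/\gamma\leq k^2$. The groups contain at most $k^4/n\leq1$ elements of $S$ in expectation, and thus fewer than $\ell$ with probability at least $1-2^{-\ell}$. Assume that this is the case. Then $(1-(1-p)^{|S\cap G|})/p$ is a polynomial in $p$ of degree less than $\ell$, with value $|S\cap G|$ at zero. Groups that are disjoint from $S$ contribute the factor one to $y_h(S)$. So $y_h(S)$ is a polynomial in $p_h$ of degree less than $\ell$, with value one at zero. By Lemma~\ref{lem:extrapolate},
\[
 \sum_a\kappa_a\frac{1-u_{G,a}(S)}{p_a}=|S\cap G|\qquad\text{and}\qquad\sum_h\kappa_hy_h(S)=1.
\]
The term $|S\cap G|/k$ cancels, and we are left with
\[
 v(S)=1+H\sum_h\prod_P\phi_{P,h}(S).
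\]
The right-hand side depends only on $Z_1$, and we take it as the definition of $g_1(S)$.
\end{proof}

Drawing samples from a fixed distribution is a special case of a randomised one-round algorithm, so Theorem~\ref{thm:one} applies to every sampling distribution. Together with the $\widetilde{\mathcal{O}}(n^{1/4})$-approximation of~\cite{brs}, it shows that the optimal factor for coverage is $\widetilde{\Theta}(n^{1/4})$, both for polynomially many samples and for one round of polynomially many queries.

\section{Discussion and Outlook}

Theorem~\ref{thm:one} is tight up to logarithmic factors, but we do not know whether Theorem~\ref{thm:rounds} is. It rules out constant adaptivity and places the number of rounds for a constant factor between $\Omega(\log\log n)$ and $\mathcal{O}(\log n)$. The loss comes from the quadratic condition in Lemma~\ref{lem:absorb}. It forces us to at least square the degree of the datapoints from one layer to the next, whereas the layers in~\cite{bs} only grow geometrically. Either a more economical way of hiding a dense subgraph exists, or the overlaps visible to small queries allow for algorithms that are faster than any for general submodular functions.

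Our instances have superpolynomially many datapoints. This is no restriction in the oracle model, and it also occurs for influence functions, where a datapoint consists of a node and a realisation of the network~\cite{kkt}. With polynomially many datapoints the situation may be different, since the whole instance can then be reconstructed from polynomially many adaptive queries~\cite{ch}. For that case we do not improve on the bound in~\cite{brs}.

Lemma~\ref{lem:transfer} may be useful elsewhere. A coverage function cannot be made flat on a region of our choice, which is how oracle lower bounds for submodular functions are usually obtained. The lemma shows that flatness up to a quasi-polynomially small error is enough.

Finally, the results can be read in the setting of interactive classification. With an optimal prover, the completeness of a verifier is a coverage function of the set of accepted certificates. Choosing $k$ certificates with nearly optimal completeness from black-box measurements alone therefore needs, in the worst case, a growing number of sequential experiments.

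\section{Conclusion}

We turned dense subgraphs into a lower bound technique for value oracles. A dense subgraph of small weight can conceal a valuable set of certificates for one round, and it can itself be concealed by a denser one. It follows that Maximum Coverage needs $\Omega(\log\log n)$ adaptive rounds for any polylogarithmic factor. In a single round it is, up to logarithmic factors, as hard as maximising an arbitrary monotone submodular function.

\end{document}
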